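# The Price of Deterministic Pessimism: Tight Bounds for Low-Communication Layerwise Certificates on Wide Random ReLU Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching has been proposed as a source of pessimistic Bellman targets whose guarantees are cheap, deterministic, and tighter than those of sampling. We determine how tight such guarantees can be for wide random critics. Consider a He-initialized ReLU critic with a fixed number $L\ge2$ of hidden layers of width $n$, and a $d$-dimensional Gaussian next state with covariance $\sigma^2I$. Assume that $\sigma\to0$ (arbitrarily slowly), $d\to\infty$ and $d=o(\sigma^{2/3}n)$. We study deterministic rules that lower bound the expected value of every critic while exchanging $o(nd)$ bits between layers. Up to absolute constants, the smallest slack attainable on a typical critic is $(2^L\sigma)^{4/3}\sqrt n$. For forward rules and $L\ge3$ it is $2^L\sigma\sqrt n$, the order of a Lipschitz bound. The lower bounds hold with probability tending to one and allow unlimited computation within each layer. In contrast, a single sample gives a high-probability certificate with slack $O(\sigma\sqrt{n/d})$.

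## 1 Introduction

Pessimistic value iteration protects an offline learner by replacing each Bellman target with a lower bound on it (Jin et al., 2021). Its guarantee requires the bound to be valid, and it deteriorates with the slack. With a Gaussian transition model, the quantity to bound is the expected output of a critic network under Gaussian input.

Akgül et al. (2024) introduce MOMBO, which carries a mean and a variance per neuron through the critic. They accompany it with a deterministic error bound, built from per-neuron terms and per-layer norms, and argue that it is much tighter than a sampling bound. They also decide against full covariances because of their quadratic cost. Later work shows that analytic propagation can be very accurate, both for small input variance (Kuang and Lin, 2026) and on wide random networks (Wu et al., 2026).

Accuracy on typical critics is weaker than a certificate, which must hold for every critic consistent with what the algorithm has computed. We ask how far a bound of the MOMBO type can be improved if its formulas may be changed at will but the information exchanged between layers remains limited.

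Our results concern He-initialized ReLU critics of fixed depth and isotropic Gaussian noise, with $\sigma\to0$, $d\to\infty$ and $d=o(\sigma^{2/3}n)$. In this setting we show the following.

*(i)* Every valid deterministic rule that exchanges $o(nd)$ bits has slack $\Omega((2^L\sigma)^{4/3}\sqrt n)$ on almost all critics, however many passes it makes. For forward rules and $L\ge3$, the slack is $\Omega(2^L\sigma\sqrt n)$.

*(ii)* Both rates are attained up to absolute constants. The optimal rules need only one bit per layer beyond an ordinary forward pass and, for the first rate, a backward pass. For $L=2$, the threshold $nd$ is sharp up to a logarithm.

*(iii)* At any fixed confidence level, one sample beats every such forward rule by a factor of order $\sqrt d$ when $L\ge3$. It beats all such rules when $\sigma^{2/3}d\to\infty$.

The limitation results we know of concern particular relaxations or specially constructed networks (Appendix A). Ours apply to arbitrary rules within the communication budget and to typical networks.

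## 2 Preliminaries

**Critics and Bellman targets.** Let $\mathrm r(t)=\max(0,t)$. A critic $\theta=(A_1,\dots,A_L,b,w)$ of width $n$ computes, for $x\in\mathbb R^d$,
$$y_1(x)=A_1x+b,\qquad y_l(x)=A_l\,\mathrm r(y_{l-1}(x)),\qquad f(x)=w^\top \mathrm r(y_L(x)).$$
We place the origin at the predicted next state, so that $b$ absorbs its mean and a fixed next action. Up to the reward and the discount, the Bellman target is
$$m(\theta)=\mathbb E_Xf(X),\qquad X\sim\mathcal N(0,\sigma^2I_d).$$
A *random critic* has independent centered Gaussian entries. Their variance is $1/d$ in $A_1$, is $1$ in $b$, and is $2/n$ in $A_2,\dots,A_L$ and $w$. We call this law the prior.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|u\|_X=(\mathbb E_X|u(X)|^2)^{1/2}$.

**Layerwise rules.** The forward pass at the mean yields $\bar y_l=y_l(0)$, $\bar x_l=\mathrm r(\bar y_l)$ and the active sets $S_l=\{i:\bar y_{l,i}>0\}$. Let $D_l$ be the coordinate projection onto $S_l$. The backward pass yields $g_L=w$ and $g_{l-1}=A_l^\top D_lg_l$. We give these passes to the rule for free and in exact arithmetic:
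$$Z^{\to}=(\bar y_1,\dots,\bar y_L),\qquad Z^{\leftrightarrow}=(\bar y_1,\dots,\bar y_L,g_1,\dots,g_L).$$

Now let each layer see its own matrix and broadcast bits, in any order and for any number of rounds. The matrices that produce a given transcript form a product set (Kushilevitz and Nisan, 1997). This is the only property we use.

**Definition 1** (*Layerwise rule*). An $M$-bit *two-way rule* assigns to each value of $Z=Z^\leftrightarrow$ a partition of the tuples $(A_1,\dots,A_L)$ into at most $2^M$ *cells* of the form $R_1\times\dots\times R_L$. Its output $\widehat m(\theta)\in[-\infty,\infty)$ is a function of $Z$ and the cell of $\theta$. A *forward rule* is defined in the same way with $Z=Z^\to$, except that its output may also depend on $w$. All sets and maps are measurable.

A rule is *valid* if $\widehat m(\theta)\le m(\theta)$ for every $\theta$. Its *slack* is $m(\theta)-\widehat m(\theta)$.

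Forward rules read the output weights last, and they are special two-way rules. MOMBO in fixed-precision arithmetic is a forward rule with $M=O(Ln)$. It remains one if we add a bounded number of further statistics per neuron, or any penalty computed from these and from per-layer norms.

**Scope and problem statement.** We seek the smallest slack of a valid rule on a random critic. Throughout, $L\ge2$ is fixed, $n\to\infty$, and
$$\sigma\to0,\qquad d\to\infty,\qquad d=o(\sigma^{2/3}n).\tag{R}$$
We set $\tau=2^L\sigma$. Rules may depend on $n,d,\sigma,L$. The symbols $O_P$ and $o_P$ denote orders in probability. Constants hidden in them may depend on $L$.

## 3 Limits of layerwise pessimism

Our main result is the following. See Appendix B.2 for the proof.

**Theorem 1** (*Slack of valid layerwise rules*). Assume (R) and $M=o(nd)$, and let $\theta$ be a random critic.

*(i)* Any valid $M$-bit two-way rule satisfies, with probability tending to one,
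$$m(\theta)-\widehat m(\theta)\ge10^{-3}\,\tau^{4/3}\sqrt n .$$

*(ii)* If $L\ge3$, any valid $M$-bit forward rule satisfies, with probability tending to one,
$$m(\theta)-\widehat m(\theta)\ge10^{-3}\,\tau\sqrt n .$$

The limits in (R) may be arbitrarily slow, so the theorem also covers small constant noise. Precisely, for each $L$ and $\alpha>0$ there is an $\varepsilon>0$ such that the bounds hold with probability at least $1-\alpha$ whenever
$$\sigma\le\varepsilon,\qquad 1/\varepsilon\le d\le\varepsilon\sigma^{2/3}n,\qquad M\le\varepsilon nd .$$
Otherwise a sequence of counterexamples with $\varepsilon\to0$ would contradict the theorem. When $d$ is a small constant multiple of $n$, avoiding a slack of order $\sqrt n$ therefore requires $\Omega(n^2)$ bits.

The slack is a cost of certification alone. The uncertified guess $f(0)$ is already within $O_P(\sigma)$ of $m(\theta)$ (Lemma 2).

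The proof compares $\theta$ with a critic whose weights are tied. A typical cell is large, so by Gaussian concentration it comes close to a tuple of Gaussian matrices *however these depend on each other*. We couple the layers so that each doubles the perturbation it receives. We then focus the perturbation on a $\tau^{2/3}$ fraction of the neurons, all close to their kinks, where rectification turns it into a shift of the mean. The rule cannot tell the resulting critic from $\theta$, so it must report a bound low enough for both.

## 4 Matching certificates

Write $\delta_l=y_l(X)-\bar y_l$ and $h_l=\mathrm r(y_l(X))-\bar x_l$. The linearization error of a neuron is
$$\kappa(y,t)=\mathrm r(y+t)-\mathrm r(y)-\mathbb 1\{y>0\}\,t .$$
It equals $(-t-|y|)_+$ for $y>0$ and $(t-|y|)_+$ otherwise. Hence it is nonnegative, convex and $1$-Lipschitz in $t$, and it is at most $\bar\kappa(y,t)=(|t|-|y|)_+$. Both functions act coordinatewise on vectors. Define the nondecreasing function
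$$\Psi_l(\rho)=\inf_{\lambda>0}\Big\{\rho\Big(\sum_i g_{l,i}^2\,\mathbb 1\{|\bar y_{l,i}|\le\lambda|g_{l,i}|\}\Big)^{1/2}+\frac{\rho^2}{4\lambda}\Big\}.$$

**Lemma 1** (*Kink expansion*). For every critic and every square-integrable $u:\mathbb R^d\to\mathbb R^n$,
$$m(\theta)-f(0)=\sum_{l=1}^Lg_l^\top\mathbb E_X\kappa(\bar y_l,\delta_l),\qquad \sum_i|g_{l,i}|\,\mathbb E_X\bar\kappa(\bar y_{l,i},u_i)\le\Psi_l(\|u\|_X).$$

Thus $f(0)-\sum_l\Psi_l(\rho_l)$ is a valid target whenever $\rho_l\ge\|\delta_l\|_X$. Good certified radii $\rho_l$ give the converse to Theorem 1. See Appendices B.1 and B.3 for the proofs.

**Theorem 2** (*Optimal certificates*). Assume (R). There are an absolute constant $C$ and valid rules as follows. For each $\alpha\in(0,1)$, the stated bound holds on a random critic with probability at least $1-\alpha-o(1)$.

*(i)* An $L$-bit two-way rule has slack at most $(C/\alpha)\,\tau^{4/3}\sqrt n$.

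*(ii)* An $L$-bit forward rule has slack at most $C\tau\sqrt n$.

*(iii)* For $L=2$, a two-bit forward rule has slack at most $(C/\alpha)\,\tau^{4/3}\sqrt n$.

*(iv)* For $L=2$, a forward rule with $O(nd\log n)$ bits has slack at most $C\sigma/n^2$.

Together, the two theorems show that raising the budget from $L$ bits to $o(nd)$ bits gains at most a constant factor. For $L\ge3$, a backward pass reduces the slack by a factor of order $\tau^{-1/3}$.

The exact base $2$ in $\tau$ relies on a test over exponentially many submatrices. There is also an efficient version of *(i)*. The radii $\rho_l=\sigma\|A_1\|_F\prod_{j=2}^l\|A_j\|$ are always valid, and $\Psi_l$ can be evaluated by sorting. By Lemma 2, this rule has slack $O_P(\sigma^{4/3}\sqrt n)$, which is optimal in $\sigma$ and $n$.

## 5 Comparison with moment matching and sampling

**Moment matching.** Lemma 3 of Akgül et al. (2024), with its coordinatewise estimate of the terms $C_l$, is not a valid certificate as stated. To see this, we add a ReLU to the mean-field example of Kuang and Lin (2026). For $X\sim\mathcal N(0,1)$, the network
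$$\mathrm r\Big(\sum_{i=1}^k\mathrm r(1+X/k)-k\Big)=\mathrm r(X)$$
has mean $(2\pi)^{-1/2}$. Diagonal moment matching assigns variance about $1/k$ to the second pre-activation and returns a mean of $O(k^{-1/2})$. The error terms of that lemma are exponentially small in the first layer and $O(k^{-1/2})$ in the second. The bound therefore tends to zero while the error does not. Theorem 1 limits every repair that stays within $o(nd)$ bits.

**Sampling.** Let $\Lambda=|w|\prod_l\|A_l\|$. The next two results are proved in Appendix B.4.

**Proposition 1** (*Slack of a sampled certificate*). Fix $\alpha\in(0,1)$. For every critic and independent copies $X_1,\dots,X_N$ of $X$,
$$\widehat m_{\rm MC}=\frac1N\sum_{k=1}^Nf(X_k)-\Lambda\sigma\sqrt{\frac{2\log(1/\alpha)}N}$$
is at most $m(\theta)$ with probability at least $1-\alpha$. Under (R), its slack on a random critic is $O_P(\sigma\sqrt{n/(dN)})$.

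The difference in slack changes decisions.

**Corollary 1** (*Suboptimality of deterministic pessimism*). In either setting of Theorem 1, let $\Gamma$ be the lower bound stated there. Consider a choice between an action worth $f(X)$ and a sure payoff $f(0)-\Gamma/2$.

With probability tending to one, the policy that is greedy for $\widehat m$ takes the sure payoff and has suboptimality at least $\Gamma/3$. With probability tending to one, the policy that is greedy for $\widehat m_{\rm MC}$ with $N=1$ is optimal, provided in setting *(i)* that $\sigma^{2/3}d\to\infty$.

## 6 Conclusion

In regime (R), we have determined up to absolute constants the best deterministic Bellman certificate that exchanges $o(nd)$ bits between layers. Forward propagation through three or more hidden layers cannot improve on the order of a Lipschitz bound. A backward pass raises the noise exponent from $1$ to $4/3$, but the factor $\sqrt n$ remains.

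**Limitations.** The results concern random critics of fixed depth and small isotropic noise. They are asymptotic and give no numerical prediction for trained critics of moderate width. Preprocessing that combines several layers counts against the budget $M$. We prove sharpness of the threshold $nd$ only for $L=2$. Finally, the lower bounds restrict guarantees and do not contradict the empirical performance of MOMBO.

## References

- Akgül, A., Haußmann, M., and Kandemir, M. (2024). Deterministic uncertainty propagation for improved model-based offline reinforcement learning. *NeurIPS*. arXiv:2406.04088.
- Allen-Zhu, Z., Li, Y., and Song, Z. (2019). A convergence theory for deep learning via over-parameterization. *ICML*.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*
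- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Frey, B. and Hinton, G. (1999). Variational learning in nonlinear Gaussian belief networks. *Neural Computation*.
- Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*
- Jin, Y., Yang, Z., and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Kofnov, A., Kapla, D., Bartocci, E., and Bura, E. (2025). Exact upper and lower bounds for the output distribution of neural networks with random inputs. arXiv:2502.11672.
- Kuang, S. and Lin, X. (2026). Exact Gaussian moment matching for residual networks: a second-order method. arXiv:2601.22307.
- Kushilevitz, E. and Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.
- Mao, Y., Müller, M. N., Fischer, M., and Vechev, M. (2024a). Understanding certified training with interval bound propagation. *ICLR*.
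- Mao, Y., Zhang, Y., and Vechev, M. (2024b). Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816.
- Marchenko, V. and Pastur, L. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.*
- Mirman, M., Baader, M., and Vechev, M. (2021). The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235.
- Wong, E. and Kolter, J. Z. (2018). Provable defenses against adversarial examples via the convex outer adversarial polytope. *ICML*.
- Wu, W., Lecomte, V., Winer, M., Robinson, G., Hilton, J., and Christiano, P. (2026). Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179.

# Appendix

## A Related work

**Uncertainty propagation** by moment matching goes back at least to Frey and Hinton (1999). Kuang and Lin (2026) derive exact covariance updates and prove second-order accuracy for smooth activations and small variance. Wu et al. (2026) show that cumulant propagation can beat sampling in mean squared error on wide random networks, with proofs for polynomial activations. Their setting is the closest to ours, but their estimates are not required to bound the mean of each network. Kofnov et al. (2025) give guaranteed bounds on output distributions that converge under refinement, with no restriction on communication.

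**Limits of certification** have been studied for worst-case inputs. Mirman et al. (2021) prove impossibility results for interval arithmetic. Mao et al. (2024a) show that interval bounds on random deep linear networks loosen with width and depth. Mao et al. (2024b) construct networks on which layerwise convex relaxations are arbitrarily loose. Theorem 1 concerns expectations and makes no assumption about the form of the certificate.

**Proof techniques.** Combining product sets with Gaussian concentration is familiar from the Gap-Hamming problem (see Chakrabarti and Regev, 2012). We also use Gaussian conditioning as in Bolthausen (2014) and sign symmetrization as in Hanin and Nica (2020). The expansion in Lemma 1 is related to dual-network bounds (Wong and Kolter, 2018). Splitting neurons by their margin, with the resulting exponents $2/3$ and $4/3$, appears in the perturbation upper bounds of Allen-Zhu et al. (2019). Our main addition is the coupling of Lemma 4 and its use to prove that these exponents are optimal among all rules within the budget.

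## B Theoretical analysis

### B.1 Prerequisites

We use four standard facts. Let $G$ be a $k\times k'$ matrix of independent standard Gaussians, with $k\ge k'$.

- **(F1)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Consequently, the expected distance to a set of measure at least $e^{-s}$ is at most $\sqrt{2s}$.
- **(F2)** All singular values of $G$ lie within $\sqrt{k'}+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F3)** If $k\to\infty$, $k'/k\to1$ and $d=o(k)$, the $d$ largest singular values of $G$ are $(2+o_P(1))\sqrt k$. This follows from (F2) and the law of Marchenko and Pastur (1967).
- **(F4)** $G$ has the law of $O\Sigma O'^\top$, where $\Sigma$ holds its singular values in decreasing order, $O$ and $O'$ are Haar orthogonal, and the three are independent. In the polar decomposition $G=UH$, the frame $U$ is uniform and independent of $H=(G^\top G)^{1/2}$.

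*Proof of Lemma 1.* Put $h_0=X$ and $g_0=A_1^\top D_1g_1$. Since $\delta_l=A_lh_{l-1}$ and $h_l=D_l\delta_l+\kappa(\bar y_l,\delta_l)$,
$$g_l^\top h_l=g_{l-1}^\top h_{l-1}+g_l^\top\kappa(\bar y_l,\delta_l).$$
Sum over $l$, and use $g_L^\top h_L=f(X)-f(0)$ and $\mathbb E X=0$. This gives the identity.

For the inequality, fix $\lambda$. On coordinates with $|\bar y_{l,i}|\le\lambda|g_{l,i}|$, use $\bar\kappa\le|u_i|$ and Cauchy–Schwarz. On the others, use
$$|g_{l,i}|\,\bar\kappa(\bar y_{l,i},u_i)\le\frac{|g_{l,i}|u_i^2}{4|\bar y_{l,i}|}\le \frac{u_i^2}{4\lambda}.\qquad\square$$

Put $\nu_1=1$ and $\nu_l=2|\bar x_{l-1}|^2/n$ for $l\ge2$. Let $\mathcal G$ be the event that the following conditions hold. None of them involves $w$.

- **(G1)** $\|A_1\|\le2\sqrt{n/d}$, and $\|A_l\|\le3$ for $l\ge2$.
- **(G2)** For each $l$, we have $\nu_l\ge1/2$, and at most $2\sqrt\sigma\, n$ coordinates of $\bar y_l$ lie in $[-\sqrt\sigma,\sqrt\sigma]$.
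- **(G3)** For $l\ge2$ and all index sets $F,F'$ of size at most $3\sqrt\sigma\, n$, the submatrix $A_l[S_l\cup F,\,S_{l-1}\cup F']$ has norm at most $2+\frac1{10L}$.

Call a random linear map $u:\mathbb R^d\to\mathbb R^n$ *diffuse* if $\max_i\mathbb E[u_i(X)^4\mid Z]=O(\sigma^4)$, uniformly on a $Z$-measurable event whose probability tends to one.

**Lemma 2** (*Typical critics*). Under (R), $\mathbb P(\mathcal G)\to1$. In probability, $\nu_l\to1$ and $|S_l|/n\to1/2$. Moreover:

*(i)* For large $n$, every critic in $\mathcal G$ has $\|h_l\|_X\le3\cdot2^l\sigma\sqrt n$ and $\|\delta_l\|_X\le5\cdot2^l\sigma\sqrt n$.

*(ii)* $m(\theta)-f(0)=O_P(\sigma)$.

*(iii)* For every $\rho>0$, $\ \mathbb E[\mathbb 1_{\mathcal G}\Psi_l(\rho\sqrt n)]\le9\cdot(2.1)^{L-l}\rho^{4/3}\sqrt n$.

*(iv)* If $u$ is diffuse, then $\|\bar\kappa(\bar y_l,u)\|_X=O_P(\sigma^{3/2}\sqrt n)$. If also $Z=Z^\leftrightarrow$, then $\sum_i|g_{l,i}|\mathbb E_X\bar\kappa(\bar y_{l,i},u_i)=O_P(\sigma^2\sqrt n)$.

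*Proof.* Given the earlier layers, the coordinates of $\bar y_l$ are independent $\mathcal N(0,\nu_l)$. The law of large numbers gives the limits of $\nu_l$ and $|S_l|/n$. It also gives (G2), since $\sqrt\sigma\,n\to\infty$. Condition (G1) follows from (F2).

For (G3), condition on the earlier layers and write $A_l=\mathrm{diag}(\epsilon)\tilde A$, with $\tilde A$ Gaussian and $\epsilon$ a vector of independent uniform signs. Then $S_l$ is independent of $\tilde A$, and corresponding submatrices of $A_l$ and $\tilde A$ have equal norms. Each submatrix in (G3) has $(\frac12+o(1))n$ rows and columns, so by (F2) it fails the test with probability $e^{-\Omega(n)}$. There are only $e^{o(n)}$ pairs $(F,F')$, and a union bound applies.

*(i)* Suppose $|X|\le2\sigma\sqrt d$. Then $|h_1|\le4\sigma\sqrt n$ and $|\delta_l|\le4\cdot3^{l-1}\sigma\sqrt n$. For $i\notin S_l$, we have $h_{l,i}\ne0$ only if $|\delta_{l,i}|>|\bar y_{l,i}|$. By (G2), the number of such $i$ is at most
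$$2\sqrt\sigma\, n+|\delta_l|^2/\sigma\le3\sqrt\sigma\, n .$$
So (G3) gives $|h_l|\le(2+\frac1{10L})|h_{l-1}|$, and therefore $|h_l|\le2.2\cdot2^l\sigma\sqrt n$.

For all $X$, we have $|h_l|\le2\cdot3^{l-1}\sqrt{n/d}\,|X|$. Since $d\to\infty$, the region $|X|>2\sigma\sqrt d$ contributes $o(\sigma^2n)$ to $\|h_l\|_X^2$, uniformly on $\mathcal G$. This proves the bound on $h_l$. The bound on $\delta_l=A_lh_{l-1}$ follows from (G1).

*(ii)* Given the hidden layers, $m(\theta)-f(0)=w^\top\mathbb E_Xh_L$ is centered Gaussian with variance at most $\frac2n\|h_L\|_X^2$. Apply *(i)*.

*(iii)* The density of $\mathcal N(0,\nu)$ is below one for $\nu\ge1/2$. Hence, for any $\varphi\ge0$,
$$\mathbb E[\mathbb 1_{\mathcal G}\,\varphi(\bar y_{l,i})]\le\int\varphi(y)\,dy.\tag{1}$$
For $l<L$, we have $g_l=(D_LA_L\cdots D_{l+1}A_{l+1})^\top w$, and on $\mathcal G$ this matrix has norm at most $3\cdot(2.1)^{L-l-1}$. So, given the hidden layers, each $g_{l,i}$ is centered Gaussian with standard deviation at most
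$$s=3\cdot(2.1)^{L-l}/\sqrt n.$$
This also holds for $l=L$. Let $\xi$ be standard normal. By monotonicity in $|g_{l,i}|$ and by (1),
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_ig_{l,i}^2\mathbb 1\{|\bar y_{l,i}|\le\lambda|g_{l,i}|\}\Big]\le2n\lambda s^3\,\mathbb E|\xi|^3\le4n\lambda s^3.$$
Taking $\lambda=\rho^{2/3}/s$ and applying Jensen's inequality bounds the expectation in *(iii)* by $(2+\frac14)ns\rho^{4/3}$.

*(iv)* Let $\varphi(y)=\min\{1,\sigma^2/y^2\}$. Since $\bar\kappa(y,t)^k\le|t|^k\min\{1,t^2/y^2\}$, diffuseness gives
$$\mathbb E[\bar\kappa(\bar y_{l,i},u_i)^k\mid Z]=O(\sigma^k)\,\varphi(\bar y_{l,i})\qquad\text{for }k=1,2.$$
We have $\int\varphi=4\sigma$. By (1) and the bound on the standard deviation of $g_{l,i}$,
$$\sum_i\varphi(\bar y_{l,i})=O_P(\sigma n),\qquad\sum_i|g_{l,i}|\varphi(\bar y_{l,i})=O_P(\sigma\sqrt n).$$
Markov's inequality, applied conditionally on $Z$, finishes the proof. $\square$

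Since $\Psi_l$ is nondecreasing, *(iii)* and Markov's inequality give the following for any random $\rho\ge0$, however it depends on the critic:
$$\rho=O_P(\sigma\sqrt n)\ \Longrightarrow\ \Psi_l(\rho)=O_P(\sigma^{4/3}\sqrt n),\quad\text{and likewise with }o_P.\tag{2}$$

### B.2 Proof of Theorem 1

Fix a rule, and let $\mathcal F$ be generated by $Z$ and the cell of $\theta$. Since $d\to\infty$, we may assume $M\ge n$. A *fresh* random variable is one that is independent of everything drawn before it.

**Lemma 3** (*Cells come close to every coupling*). Let $G_1,\dots,G_L$ have any joint law such that, given $\mathcal F$, each $G_l$ has the prior law of $A_l$. With probability tending to one, there are matrices $A'_l$ for which $\theta'=(A_1',\dots,A_L',b,w)$ has the same $Z$ and the same cell as $\theta$, and
$$\|A_1'-G_1\|_F=o_P(\sqrt n),\qquad\|A_l'-G_l\|_F=o_P(\sqrt d),\quad\|A'_l\|\le3\quad(l\ge2).$$
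Each $A_l'$ depends only on $\mathcal F$ and $G_l$.

*Proof.* Let $\mathcal A_1=\mathbb R^{n\times d}$. For $l\ge2$, let $\mathcal A_l$ be the affine space of matrices $A$ with $A\bar x_{l-1}=\bar y_l$ and, in the two-way case, $A^\top D_lg_l=g_{l-1}$. Every tuple in $\prod_l\mathcal A_l$ reproduces $Z$.

Reveal $b$ and the forward pass, followed in the two-way case by $w$ and the backward pass. Each step of a pass observes a linear function of a single matrix, with coefficients that are already known. So, given $Z$, the matrices $A_l$ are independent, and $A_l$ has the law of $\Pi_lG_l$. Here $\Pi_l$ is the Frobenius projection onto $\mathcal A_l$.

Trim each cell by intersecting its $l$-th factor with $\mathcal A_l$ and, for $l\ge2$, with $\{\|A\|\le3\}$. By (G1), $\theta$ lies in its trimmed cell $R_1\times\dots\times R_L$ with probability tending to one. Given $Z$, the trimmed cells of probability below $2^{-M}/n$ have total probability at most $1/n$. Hence, with probability tending to one, every $R_l$ has measure at least $2^{-M}/n\ge e^{-2M}$ under the law of $A_l$ given $Z$.

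On this $\mathcal F$-measurable event, (F1) bounds the expected distance from $\Pi_lG_l$ to $R_l$ by $2\sqrt M$ times the standard deviation of an entry. This is $o(\sqrt n)$ for $l=1$ and $o(\sqrt d)$ for $l\ge2$.

It remains to compare $\Pi_lG_l$ with $G_l$ for $l\ge2$. Let $Q$ project onto $\bar x_{l-1}^\perp$. Let $P$ project onto $(D_lg_l)^\perp$ in the two-way case, and let $P=I$ otherwise. With $B=A_l-G_l$,
$$\Pi_lG_l-G_l=B-PBQ=(I-P)B+PB(I-Q).$$
Both terms have rank at most one, so the Frobenius norm is at most $2\|B\|=O_P(1)=o_P(\sqrt d)$. Choose $A'_l\in R_l$ measurably with $\|A_l'-G_l\|_F\le\mathrm{dist}(G_l,R_l)+1$. $\square$

Primes mark quantities of $\theta'$. Note that $\theta'$ shares the values $f(0)$ and $\widehat m$ with $\theta$. We write $u\approx u'$ when $\|u-u'\|_X=o_P(\sigma\sqrt n)$. We also set
$$a_l=2^{l-1}\sqrt{n/(2d)},$$
so that $\|a_lX\|_X=O(\sigma\sqrt n)$.

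**Lemma 4** (*Amplifying and focusing*). Let $2\le j\le L$. Let $V\in\mathbb R^{n\times d}$ have orthonormal columns and be a function of $Z$ and fresh randomness. There is a coupling as in Lemma 3, with $G_{j+1},\dots,G_L$ fresh, and there are diffuse maps $u_1,\dots,u_j$ such that
$$\delta_l'\approx u_l\quad(l<j),\qquad\delta'_j\approx a_{j-1}VX+u_j.$$

*Proof.* Condition on $\mathcal F$ and $V$, and work on a $Z$-measurable event on which every $|S_l|=(\frac12+o(1))n$. Along with $G_l$ for $l<j$, we construct a uniformly distributed orthonormal $d$-frame $U_l\in\mathbb R^{n\times d}$ supported on the rows $S_l$.

*First layer.* Draw $G_1$ fresh, take the polar decomposition $D_1G_1=U_1H_1$, and put $u_1=G_1X$. By (F2), $\|H_1-a_1I\|=o_P(a_1)$. Hence $D_1u_1\approx a_1U_1X$.

*Layers $1<l<j$.* Set $G_l[S_l,S_{l-1}]=O\Sigma O'^\top$. Here $O$ and $\Sigma$ are fresh as in (F4), scaled to entry variance $2/n$. The matrix $O'$ is a uniformly random orthogonal completion of $U_{l-1}$, which forms its first $d$ columns. Since $U_{l-1}$ is uniform, $O'$ is Haar. Draw the other entries fresh, so that $G_l$ has the prior law.

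Let $U_l$ consist of the first $d$ columns of $O$, and put $u_l=a_{l-1}G_lU_{l-1}X$. If $\Sigma_d$ is the leading $d\times d$ block of $\Sigma$, then (F3) gives
$$D_lu_l=a_{l-1}U_l\Sigma_dX\approx a_lU_lX.$$

*Layer $j$.* Draw a fresh $\tilde G$ with the prior law of $A_j$. Draw a fresh $H$ distributed as $(W^\top W)^{1/2}$, where $W$ is $|S_{j-1}|\times d$ with independent $\mathcal N(0,2/n)$ entries. Put
$$G_j=\tilde G+V\big(HU_{j-1}^\top-V^\top\tilde GD_{j-1}\big).$$
The block $V^\top\tilde GD_{j-1}$ is independent of the rest of $\tilde G$. By (F4), we have replaced it by an independent copy. So $G_j$ has the prior law. Moreover,
$$G_jU_{j-1}=V+\tilde GU_{j-1}+V\big(H-I-V^\top\tilde GU_{j-1}\big).$$
The last term has spectral norm $o_P(1)$, by (F2) and $d=o(n)$. With $u_j=a_{j-1}\tilde GU_{j-1}X$, this gives
$$a_{j-1}G_jU_{j-1}X\approx a_{j-1}VX+u_j.\tag{3}$$

*Diffuseness.* For $1<l<j$ and $i\in S_l$, the variable $u_{l,i}$ is $a_{l-1}|\Sigma_dX|$ times a coordinate of an independent uniform unit vector in $\mathbb R^{S_l}$. Such a coordinate has fourth moment at most $3/|S_l|^2$, and $\mathbb E\|\Sigma\|^4=O(1)$. In all other cases, $u_{l,i}$ given $X$ is centered Gaussian with variance $O(|X|^2/d)$. Since $\mathbb E|X|^4\le3\sigma^4d^2$, every fourth moment is $O(\sigma^4)$.

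*Passing to $\theta'$.* We have $\|\delta'_1-u_1\|_X=\sigma\|A_1'-G_1\|_F$, so $\delta_1'\approx u_1$. Suppose $\delta_l'\approx u_l$ for some $l<j$. Since $\mathrm r$ is $1$-Lipschitz, Lemma 2*(iv)* gives
$$h_l'\approx D_lu_l+\kappa(\bar y_l,u_l)\approx a_lU_lX.$$
We also have $\|A'_{l+1}\|\le3$ and
$$\|a_l(A'_{l+1}-G_{l+1})U_lX\|_X\le a_l\sigma\|A'_{l+1}-G_{l+1}\|_F=o_P(\sigma\sqrt n).$$
Therefore $\delta'_{l+1}=A'_{l+1}h'_l\approx a_lG_{l+1}U_lX$. Induction and (3) complete the proof. $\square$

We now choose $V$. Let
$$\beta=\tau^{2/3},\qquad t=\Big\lfloor\frac{\beta n}{128\,d}\Big\rfloor.$$
By (R), $\beta\to0$ and $t\to\infty$, so $td=(1-o(1))\beta n/128$. Given a set $T$ of $td$ neurons, split it into $d$ blocks of size $t$. Let the columns of $V_T$ be the normalized indicators of these blocks.

The signal $p=a_{j-1}V_TX$ vanishes outside $T$. For $i\in T$, the coordinate $p_i$ is centered Gaussian with standard deviation
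$$\frac{a_{j-1}\sigma}{\sqrt t}\ge\frac{2^{j+1}\sigma}{\sqrt\beta}=2^{j+1-L}\beta.\tag{4}$$
If $|y|\le\beta$ and $\zeta$ is centered Gaussian with standard deviation at least $\beta$, then
$$\mathbb E\kappa(y,\zeta)=\mathbb E(\zeta-|y|)_+\ge\beta\,\mathbb E(\xi-1)_+\ge0.08\,\beta.\tag{5}$$

*Proof of Theorem 1(i).* Consider the neurons with $|\bar y_{L,i}|\le\beta$ and $w_i\le-n^{-1/2}$. Their number is
$$(1+o_P(1))\sqrt{2/\pi}\;\mathbb P(\xi\le-2^{-1/2})\,\beta n,$$
and the constant exceeds $0.1$. With probability tending to one, we can therefore select a set $T$ of $td$ such neurons as a function of $Z^\leftrightarrow$. Apply Lemma 4 with $j=L$ and $V=V_T$.

Put $e_l=\delta'_l$ for $l<L$ and $e_L=\delta_L'-p$, so that $e_l\approx u_l$ for all $l$. By convexity, $\bar\kappa(y,e)\le\frac12\bar\kappa(y,2u)+\frac12\bar\kappa(y,2(e-u))$. Lemma 2*(iv)*, Lemma 1 and (2) then give
$$\eta_l:=\sum_i|g_{l,i}|\,\mathbb E_X\bar\kappa(\bar y_{l,i},e_{l,i})\le O_P(\sigma^2\sqrt n)+\Psi_l(2\|e_l-u_l\|_X)=o_P(\sigma^{4/3}\sqrt n).$$
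For $i\in T$, convexity also gives
$$\kappa(\bar y_{L,i},p_i+e_{L,i})\ge2\kappa(\bar y_{L,i},p_i/2)-\bar\kappa(\bar y_{L,i},e_{L,i}).$$
By (4), $p_i/2$ has standard deviation at least $\beta$. Apply Lemma 1 to $\theta'$, which has the same $\bar y_l$ and $g_l$ as $\theta$. Using (5) and $w_i\le-n^{-1/2}$ on $T$, we get
$$m(\theta')-f(0)\le-\frac{2\,td\cdot0.08\,\beta}{\sqrt n}+\sum_l\eta_l=-\big(0.00125-o_P(1)\big)\tau^{4/3}\sqrt n.$$
By Lemma 2*(ii)* and $\sigma^{2/3}n\to\infty$, we have $m(\theta)-f(0)=o_P(\tau^{4/3}\sqrt n)$. Validity gives $\widehat m(\theta)=\widehat m(\theta')\le m(\theta')$, and the claim follows. $\square$

*Proof of Theorem 1(ii).* For a forward rule, $Z$ and the cell do not involve $w$. We may therefore draw $w$ last and couple it with $G_L$.

With probability tending to one, there is a $Z$-measurable set $T_0$ of $2td$ neurons with $|\bar y_{L-1,i}|\le\beta$. Let $T$ be a uniformly random half of $T_0$, and put
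$$v=\frac{\mathbf 1_{T_0\setminus T}-\mathbf 1_T}{\sqrt{2td}}.$$
Apply Lemma 4 with $j=L-1\ge2$ and $V=V_T$, so that $G_L$ is fresh. Define $w$ by
$$D_Lw=D_LG_Lv,$$
with fresh $\mathcal N(0,2/n)$ coordinates outside $S_L$. Since $|v|=1$, the vector $w$ has its prior law and is independent of $(A_1,\dots,A_L,b)$. So $\theta$, completed by this $w$, is a random critic. We have
$$m(\theta')-f(0)=w^\top D_LA_L'\,\mathbb E_Xh'_{L-1}+w^\top\mathbb E_X\kappa(\bar y_L,\delta'_L).\tag{6}$$
As $\|\delta_L'\|_X\le3\|\delta'_{L-1}\|_X=O_P(\sigma\sqrt n)$, Lemma 1 and (2) bound the second term by $O_P(\sigma^{4/3}\sqrt n)=o_P(\sigma\sqrt n)$.

*The shift of the hidden mean.* Write $u=u_{L-1}$. Since $p+u$ is linear in $X$, it has mean zero, and so
$$\mathbb E_Xh'_{L-1}\approx\mathbb E_X\kappa(\bar y_{L-1},p+u).$$
Outside $T$, the right side is negligible by Lemma 2*(iv)*. On $T$, dropping $u$ changes it by at most $\|u_{T_0}\|_X=O_P(\sigma\sqrt{td})=o_P(\sigma\sqrt n)$. Hence
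$$\mathbb E_Xh'_{L-1}\approx q:=\mathbb E_X\kappa(\bar y_{L-1},p).$$
The vector $q$ is supported on $T$ and satisfies $|q|\le\|p\|_X=O(\sigma\sqrt n)$. By (4) and (5), its entries on $T$ are at least $0.08\beta$.

*Alignment with the output.* Put $\Delta=A_L'-G_L$, so that
$$A_L'^\top D_Lw=G_L^\top D_LG_Lv+\Delta^\top D_LG_Lv.$$
The matrix $B=G_L[S_L,T_0]$ has $o(n)$ columns, so $\|B^\top B-I\|=o_P(1)$ by (F2). The restriction of the first term to $T_0$ is therefore within $o_P(1)$ of $v$.

Given $\mathcal F$ and $G_L$, the matrix $\Delta$ is fixed, while $v$ is still a normalized uniform balanced sign vector. Its second moment matrix is at most $I/(2td-1)$. The conditional mean square of the second term is thus at most $\|\Delta\|_F^2\|G_L\|^2/(2td-1)=o_P(1)$.

Substituting into (6), and using $|A_L'^\top D_Lw|\le3|w|=O_P(1)$, we obtain $m(\theta')-f(0)=v^\top q+o_P(\sigma\sqrt n)$. Finally,
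$$v^\top q\le-0.08\,\beta\sqrt{td/2}=-(0.005-o(1))\,\tau\sqrt n.$$
As before, Lemma 2*(ii)* and $\widehat m(\theta)=\widehat m(\theta')\le m(\theta')$ give the claim. $\square$

### B.3 Proof of Theorem 2

Condition (G2) is determined by $Z^\to$. Given $Z^\to$, each condition in (G1) and (G3) involves a single matrix. One bit per layer therefore decides whether $\mathcal G$ holds. All four rules output $-\infty$ if a test fails, or if $n$ is too small for Lemma 2*(i)*. We use that $|w|\to\sqrt2$ in probability.

*(i)* Output $f(0)-\sum_l\Psi_l(5\cdot2^l\sigma\sqrt n)$. By Lemmas 1 and 2*(i)*, this is valid, and the slack is at most twice the subtracted sum. By Lemma 2*(iii)*,
$$\mathbb E\big[\mathbb 1_{\mathcal G}\,(m-\widehat m)\big]\le18\cdot5^{4/3}\,\tau^{4/3}\sqrt n\sum_{k\ge0}\Big(\frac{2.1}{2^{4/3}}\Big)^k\le10^3\,\tau^{4/3}\sqrt n.$$
Apply Markov's inequality.

*(ii)* Output $f(0)-3|w|\tau\sqrt n$. This is valid because $|m(\theta)-f(0)|\le|w|\,\|h_L\|_X\le3|w|\tau\sqrt n$ on $\mathcal G$. The slack is at most $6|w|\tau\sqrt n$.

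*(iii)* Let the bit of the first layer also test whether $|\mathbb E_X\kappa(b,A_1X)|\le\sigma^{4/3}\sqrt n$. The map $A_1X$ is diffuse, because $A_1$ is independent of $Z$. By Lemma 2*(iv)*, the test passes with probability tending to one. Output
$$f(0)-3|w|\sigma^{4/3}\sqrt n-\Psi_2(20\sigma\sqrt n).$$
This depends only on $\bar y_2$ and $w$. It is valid by Lemma 1, since $|g_1|\le3|w|$. The slack is bounded as in *(i)*.

*(iv)* The first layer announces $A_1$ rounded to multiples of $n^{-3}$, with Frobenius error at most $n^{-2}$. The second layer computes $\mathbb E_Xh_2/\sigma$ with this rounded matrix in place of $A_1$. It announces the result, rounded in the same way, as a vector $z$. On $\mathcal G$, this takes $O(nd\log n)$ bits, and $|\mathbb E_Xh_2-\sigma z|\le4\sigma/n^2$. The output
$$f(0)+\sigma w^\top z-4\sigma|w|/n^2$$
is valid and has slack at most $8\sigma|w|/n^2$. $\square$

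### B.4 Proofs for Section 5

*Proof of Proposition 1.* The sample mean is a $\Lambda\sigma/\sqrt N$-Lipschitz function of $Nd$ standard Gaussians. Thus (F1) gives validity with probability at least $1-\alpha$, and a slack of $O_P(\Lambda\sigma/\sqrt N)$. By (G1), $\Lambda=O_P(\sqrt{n/d})$. $\square$

*Proof of Corollary 1.* By Lemma 2*(ii)*, $m(\theta)=f(0)+o_P(\Gamma)$. The random action is therefore better than the sure payoff by $(\frac12+o_P(1))\Gamma$.

By Theorem 1, with probability tending to one, $\widehat m\le f(0)-(1-o_P(1))\Gamma$, which lies below the sure payoff. By Proposition 1, $\widehat m_{\rm MC}=m(\theta)+O_P(\sigma\sqrt{n/d})$. Under the stated conditions this equals $f(0)+o_P(\Gamma)$, which lies above the sure payoff with probability tending to one. $\square$
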